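# Why Scaled Sine Networks Struggle with Low Frequencies: Exact Accuracy Exponents under Finite Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-layer sine network of width $n$ resolves fine features when its inner weights are drawn from $(-s,s)$ with $s$ proportional to $n$. We determine the accuracy that such a network can deliver at each frequency, when its hidden layer is random and its neurons are evaluated with noise of variance of order $\varepsilon$. Let $s/n\to\alpha<\pi/2$, and define $\gamma$ by $\int_0^\infty e^{-\gamma t}\operatorname{sech}t\,dt=\alpha$. The least attainable mean squared error is $\varepsilon^{\min(\gamma,1)+o(1)}$ at high frequencies below $s$, and $\varepsilon^{\min(\gamma/2,1)+o(1)}$ at low frequencies. The usual frequency bias is therefore reversed. Full precision is attained up to $s/n=\log 2$ in the first case and only up to $s/n=2-\pi/2$ in the second. Random biases are optimal among all choices that do not depend on the target, while sine–cosine pairs lose at least half of $\gamma$.

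**Keywords:** shallow neural networks; scaled initialization; finite precision; frequency bias; logarithmic potential; large deviations.

## 1 Introduction

Two-layer networks are universal approximators in exact arithmetic. On a computer, their accuracy is limited by the conditioning of their features. Zhang, Zhao, Zhong and Zhou [15] made this limitation precise for ReLU networks, which act as low-pass filters. In [15, §2.4] they also test a remedy, namely inner weights that grow with the width:

$$
h(x)=\sum_{j=1}^n a_j\sin\big(w_j(x+b_j)\big),\qquad x\in[-1,1],\quad w_j\sim\mathcal U(-s,s),\quad b_j\sim\mathcal U(-1,1). \tag{1.1}
$$

Their experiments succeed for $s=n/2$ and $s=n$, and deteriorate for $s=3n/2$. They recommend $s=n/2$ by analogy with Fourier series, but do not analyze this network in finite precision.

What kind of filter is (1.1)? We keep the hidden layer at its random initial value and ask three questions.

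- What is the smallest error at a given frequency and a given precision?
- How large can $s/n$ be before digits are lost?
- What do the random biases contribute?

The answers depend on one number. For $0<\alpha<\pi/2$, let $\gamma=\gamma(\alpha)>0$ be the unique solution of

$$
\int_0^\infty\frac{e^{-\gamma t}}{\cosh t}\,dt=\alpha. \tag{1.2}
$$

Random weights leave some stretches of the frequency axis underpopulated, and a tone inside such a stretch requires very large outer weights. The number $\gamma$ measures how unlikely this is. Since $w$ and $-w$ give the same neuron up to sign, a stretch centered at the origin needs only half as large a fluctuation. This is why low frequencies are the harder ones.

### 1.1 Literature review

With a fixed hidden layer, (1.1) is a random Fourier feature model [10]. The general guarantees in [2, 3] require the width to exceed the effective dimension by a logarithmic factor. Here that means $n\gtrsim s\log s$, which excludes $s\asymp n$. Convergence rates for smooth targets are given in [6]. For approximating the Gaussian kernel, sine–cosine pairs have smaller variance than features with random phases [13]. We find the opposite ranking for attainable accuracy. Our measure of accuracy is the one used in the numerical theory of frames [1].

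By duality, the problem concerns random sampling of band-limited functions. The value $\alpha=\pi/2$ corresponds to the Nyquist density [5], but a homogeneous Poisson set is not a stable sampling set at any density [4]. For rectangular random Vandermonde matrices, Nordio, Chiasserini and Viterbo [7] observed numerically that the small eigenvalues follow a power law. Square random Vandermonde matrices are studied in [14], and deterministic ones, by logarithmic potentials, in [12]. In those works a sample is a full function value. A neuron of (1.1) measures only one real projection of a complex value, so scalar interpolation does not suffice.

Several of our tools are borrowed. Selecting nodes so as to flatten a potential follows the constrained equilibrium problem of Rakhmanov [11]. Subharmonic minorants were used for conjugate function inequalities by Pichorides [8]. The matrix products in Section 4 are due to Potapov [9]. Localization by a multiplier of small exponential type, Mahler-type coefficient bounds and exponential tilting are classical.

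### 1.2 Contributions

- We find the exact exponents of the tail and of the mean of the least attainable error, at high and at low frequencies. We also obtain an error bound for every square integrable target.
- We show that random biases are optimal among target-independent biases, and that they improve on sine–cosine pairs of the same total width. The key step is that $2N$ projections in random directions are as good as $N$ complex values, except with superexponentially small probability.
- We derive the consequences for truncated pseudo-inverses, gradient flow and the Gram matrix.

Section 2 states the results. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats learning dynamics and the Gram matrix, and Section 6 discusses what remains open. Two analytic lemmas are proved in the appendices.

## 2 Least squares under finite precision

### 2.1 Mathematical setup

Norms and inner products of functions are those of real $L^2(-1,1)$. Since the sine is odd, we may take $w_j\sim\mathcal U(0,s)$. Write
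$$
\theta_j=w_jb_j,\qquad \varphi_j(x)=\sin(w_jx+\theta_j),\qquad \hat u(t)=\int_{-1}^1u(x)e^{itx}dx .
$$
Then $\hat u(-t)=\overline{\hat u(t)}$ and $\int_0^\infty|\hat u|^2=\pi\|u\|^2$. Moreover, $\langle u,\varphi_j\rangle=\operatorname{Im}\big(e^{i\theta_j}\hat u(w_j)\big)$.

Suppose that the neurons are evaluated with independent centered errors of variance $\varepsilon/2$. The smallest mean squared error that any outer weights achieve for a target $f$ is then
$$
\mathcal E(f)=\min_{a\in\mathbb R^n}\Big\|f-\sum_ja_j\varphi_j\Big\|^2+\varepsilon|a|^2 .
$$
Let $Su=\sum_j\langle u,\varphi_j\rangle\varphi_j$. The normal equations give

$$
\mathcal E(f)=\langle f,(I+S/\varepsilon)^{-1}f\rangle=\sup_{u\ne0}\frac{\langle f,u\rangle^2}{Q(u)},\qquad Q(u)=\|u\|^2+\frac1\varepsilon\sum_j\langle u,\varphi_j\rangle^2. \tag{2.1}
$$

The error at frequency $\nu$ is $\mathcal R(\nu)=\mathcal E(\cos\nu x)+\mathcal E(\sin\nu x)$. It satisfies

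$$
\sup_u\frac{|\hat u(\nu)|^2}{Q(u)}\le\mathcal R(\nu)\le2\sup_u\frac{|\hat u(\nu)|^2}{Q(u)}. \tag{2.2}
$$

Taking $u=f$ in (2.1) and using Jensen's inequality gives, whatever the phases are,

$$
\mathbb E\,\mathcal E(f)\ge\frac{\|f\|^2}{1+\pi n/(s\varepsilon)}. \tag{2.3}
$$

Thus an error of order $\varepsilon$ is full precision.

Throughout,
$$
n\to\infty,\qquad s/n\to\alpha\in(0,\pi/2),\qquad\varepsilon\to0,\qquad \ell:=\log(1/\varepsilon)=o(n).
$$
Constants may depend on $\alpha$ and on other fixed parameters, but not on $n$. We distinguish two kinds of frequencies $\nu=\nu_n$.

- The frequency is *high* if $\nu/\ell\to\infty$ and $(s-\nu)/\ell\to\infty$. In this case we put $\Gamma=\gamma$.
- The frequency is *low* if $\inf_n\nu_n>0$ and $\nu/\ell\to0$. In this case we put $\Gamma=\gamma/2$.

Every fixed $\nu>0$ is low.

### 2.2 Main results

**Theorem 2.1.** *Let $\nu$ be high or low. For every fixed $\lambda\in(0,1)$,*
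$$
\mathbb P\big\{\mathcal R(\nu)>\varepsilon^{1-\lambda}\big\}=\varepsilon^{\Gamma\lambda+o(1)}.
$$
*Moreover, $\mathbb E\,\mathcal R(\nu)=\varepsilon^{\min(\Gamma,1)+o(1)}$.*

**Theorem 2.2.** *For every $\eta>0$ there is $C$ such that, for all large $n$ and all $f\in L^2(-1,1)$,*
$$
\mathbb E\,\mathcal E(f)\le\varepsilon^{\min(\gamma/2,1)-\eta}\int_0^{C\ell}|\hat f|^2+\varepsilon^{\min(\gamma,1)-\eta}\int_{C\ell}^{s-C\ell}|\hat f|^2+C\ell\int_{s-C\ell}^\infty|\hat f|^2 .
$$

For even $n$, the *paired model* has the $n$ features $\sin w_jx$ and $\cos w_jx$, with $n/2$ independent weights $w_j\sim\mathcal U(0,s)$.

**Theorem 2.3.** *There is $C=C(\alpha)$ with the following property. Let $\nu$ be high or low, and let $\overline{\mathcal R}$ be the mean of $\mathbb E\,\mathcal R(t)$ over $\{t\ge0:|t-\nu|\le C\ell\}$.*

1. *For the network (1.1), $\overline{\mathcal R}=\varepsilon^{\min(\Gamma,1)+o(1)}$.*
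2. *If the biases are chosen by any rule, possibly depending on all the weights, then $\overline{\mathcal R}\ge\varepsilon^{\min(\Gamma,1)+o(1)}$.*
3. *For the paired model, $\overline{\mathcal R}\ge\varepsilon^{\min(\Gamma/2,1)+o(1)}$.*

### 2.3 Observations and comments

**Thresholds.** The integral in (1.2) equals $\log2$ at $\gamma=1$ and $2-\pi/2$ at $\gamma=2$. Up to factors $\varepsilon^{o(1)}$, the mean errors are as follows.

| $\alpha=\lim s/n$ | low frequencies | high frequencies |
|---|---|---|
| $0<\alpha\le2-\pi/2\approx0.429$ | $\varepsilon$ | $\varepsilon$ |
| $2-\pi/2<\alpha\le\log2\approx0.693$ | $\varepsilon^{\gamma/2}$ | $\varepsilon$ |
| $\log 2<\alpha<\pi/2$ | $\varepsilon^{\gamma/2}$ | $\varepsilon^{\gamma}$ |
| $\alpha\ge\pi/2$ | $1$ | $1$ |

The last row follows from the third. Adding neurons at fixed $s$ can only reduce the error, and $\gamma\to0$ as $\alpha\uparrow\pi/2$.

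**The scales tested in [15].** The choices $s=n/2$, $n$ and $3n/2$ give $\gamma\approx1.6$, $0.47$ and $0.04$. This agrees with the deterioration reported at $s=3n/2$. The comparison is qualitative, because those experiments also train the hidden layer.

**Typical and mean errors.** At one prescribed frequency, a typical network reaches full precision up to $\varepsilon^{o(1)}$, and the larger mean is caused by rare draws. Within one network, however, an expected fraction $\varepsilon^{\gamma\lambda+o(1)}$ of the high frequencies has error above $\varepsilon^{1-\lambda}$.

## 3 Sampling inequalities and upper bounds

We will pass between the weights and a Poisson process. Let $I\subset[0,s]$ be an interval of length $O(\ell)$, and let $p=|I|/s$. Relative to a Poisson process of intensity $n/s$, the law of the weights in $I$ has density

$$
\frac{n!}{(n-k)!\,n^k}(1-p)^{n-k}e^{np}=\frac{\mathbb P\{\mathrm{Poi}(n-np)=n-k\}}{\mathbb P\{\mathrm{Poi}(n)=n\}} \tag{3.1}
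$$

on configurations of $k$ points. The right side is bounded by an absolute constant. The left side is $e^{o(\ell)}$ when $k=O(\ell)$.

Put $Z_\nu(u)^2=\int_{\mathbb R}|\hat u(t)|^2(1+|t-\nu|)^{-2}dt$. Convolution with a fixed Schwartz function reproduces every $\hat u$, so the Cauchy–Schwarz inequality gives

$$
|\hat u(t)|\le C(1+|t-\nu|)Z_\nu(u). \tag{3.2}
$$

**Proposition 3.1.** *Fix $0<\beta<\gamma$ and $0<\lambda\le2$. There is $C$ such that, for large $n$ and each $\nu\in[0,s-C\ell]$, the statement*
$$
|\hat u(\nu)|^2\le\varepsilon^{-\lambda}\sum_{|w_j-\nu|\le C\ell}\langle u,\varphi_j\rangle^2+\varepsilon^3Z_\nu(u)^2\qquad\text{for all }u
$$
*fails with probability at most $\varepsilon^{\beta\lambda/2}$. If $\nu\ge C\ell$, it fails with probability at most $\varepsilon^{\beta\lambda}$.*

We first work on the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$, where $\langle g\rangle$ denotes the mean of $g$. Put $d(t)=|e^{it}-1|$, and for $0<r<1$ put

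$$
k_r(t)=\log|e^{it}-r|=\log d(t)+\tfrac12\log r+q_r(t),\qquad q_r=\tfrac12\log\Big(1+\frac{(1-r)^2}{r\,d^2}\Big). \tag{3.3}
$$

The kernel $k_r$ is even and has mean zero. With $2N$ points $t_1<\dots<t_{2N}$ of $(-\pi,\pi)$ we associate the weight
$$
W(t)=\exp\Big(\tfrac12\sum_{j=1}^{2N}k_{1-1/N}(t-t_j)\Big).
$$

### 3.1 Random phases

**Lemma 3.2.** *Fix $c>0$. Let $N$ be large and odd, and let $t_1,\dots,t_{2N}$ be $c/N$-separated on $\mathbb T$. Let $\theta_1,\dots,\theta_{2N}$ have densities at most $1/c$ modulo $2\pi$. Assume either that they are independent, or that the first $N$ are independent and $\theta_{2N+1-j}=-\theta_j$.*

*Then, with probability at least $1-e^{-N^{5/4}}$, every complex trigonometric polynomial $P$ of degree at most $N/2-2N^{3/4}$ satisfies*
$$
\max_{\mathbb T}\frac{|P|}W\le e^{N^{4/5}}\max_j\frac{|\operatorname{Im}(e^{i\theta_j}P(t_j))|}{W(t_j)} .
$$

*Proof.* **Step 1: interpolation.** Let $X$ and $Y$ be the sets of points with odd and even index. Write $k=k_{1-1/N}$ and $W_X(t)=\exp\sum_{x\in X}k(t-x)$, and define $W_Y$ likewise. The two sets interlace, and $k$ has total variation at most $2\log 2N$. Hence $W_X$, $W_Y$ and $W$ agree up to factors $N^{O(1)}$.

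By separation, $\sum_{x'\in X\setminus\{x\}}q_{1-1/N}(x-x')=O(1)$ for $x\in X$. So (3.3) gives

$$
\prod_{x'\in X\setminus\{x\}}d(x-x')=N^{O(1)}W(x)\qquad(x\in X), \tag{3.4}
$$

as a two-sided estimate. The same holds for $Y$.

The Lagrange basis for $X$ consists of the real trigonometric polynomials
$$
L_x(t)=\prod_{x'\in X\setminus\{x\}}\frac{\sin((t-x')/2)}{\sin((x-x')/2)} .
$$
Using (3.4), $d\le(1-1/N)^{-1/2}e^k$ and $e^k\ge1/N$, we get $|L_x|+|L_x'|\le N^{O(1)}W/W(x)$. Every $U$ of degree at most $(N-1)/2$ therefore satisfies

$$
|U|+|U'|\le N^{O(1)}\,W\,\max_X(|U|/W). \tag{3.5}
$$

**Step 2: a determinant.** Let $\mathbf L$ be the $2N\times N$ matrix with entries $L_x(t_j)W(x)/W(t_j)$, and put
$$
\mathbf M=\big[\operatorname{diag}(\sin\theta_j)\mathbf L,\ \operatorname{diag}(\cos\theta_j)\mathbf L\big].
$$
This real square matrix has norm at most $N^{O(1)}$. It maps the real and imaginary parts of $(U/W)|_X$ to the numbers $\operatorname{Im}(e^{i\theta_j}U(t_j))/W(t_j)$. Column operations and Laplace expansion give
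$$
2^N|\det\mathbf M|=\Big|\sum_{|A|=N}\pm\det\mathbf L_A\det\mathbf L_{A^c}\prod_{j\in A}e^{i\theta_j}\prod_{j\notin A}e^{-i\theta_j}\Big|,
$$
where $\mathbf L_A$ consists of the rows in $A$.

Consider the term $A=X$. We have $\mathbf L_X=I$. Let $\Delta(X)$ be the product of $d(x-x')$ over unordered pairs in $X$. The Vandermonde formula and (3.4) give
$$
|\det\mathbf L_Y|=\frac{\Delta(Y)\prod_XW}{\Delta(X)\prod_YW}=e^{O(N\log N)}\Big(\frac{\prod_XW}{\prod_YW}\Big)^{1/2}=e^{O(N\log N)} .
$$
The last step uses the identity $\prod_XW_Y=\prod_YW_X$.

**Step 3: anticoncentration.** If $\xi$ has bounded density on the unit circle, then
$$
\mathbb E|c_0+c_1\xi+c_2\xi^2|^{-1/4}\le C\max(|c_0|,|c_2|)^{-1/4}.
$$
For $c_2$, factor the polynomial and use Cauchy–Schwarz together with $\sup_a\mathbb E|\xi-a|^{-1/2}<\infty$. For $c_0$, replace $\xi$ by $\bar\xi$.

Now take a polynomial of degree at most two in each of $m$ independent such variables. By iteration, its moment of order $-1/4$ is at most $C^m|c_*|^{-1/4}$. Here $c_*$ is the coefficient of any monomial whose exponents all lie in $\{0,2\}$.

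In the independent case, use $\xi_j=e^{i\theta_j}$ for $j\le2N$. In the other case, use $\xi_j=e^{2i\theta_j}$ for $j\le N$. After multiplication by $\prod\xi_j$, the Laplace expansion is a polynomial of this kind. The term $A=X$ gives a monomial with exponents in $\{0,2\}$, and no other term gives the same monomial. In the second case this holds because $j$ and $2N+1-j$ have opposite parity. Markov's inequality now yields
$$
\mathbb P\{|\det\mathbf M|\le e^{-N^{3/2}}\}\le e^{-N^{3/2}/4+O(N\log N)}\le e^{-N^{5/4}} .
$$
Outside this event, at most $2N^{3/4}$ singular values of $\mathbf M$ are smaller than $e^{-N^{3/4}}$.

**Step 4: avoiding the small singular values.** Real trigonometric polynomials $T$ of degree at most $m=\lceil N^{3/4}\rceil$ form a space of dimension $2m+1>2N^{3/4}$. Given $P$, we can therefore choose $T$ with $\|T\|_\infty=1$ such that the coordinate vector of $PT$ is orthogonal to the right singular vectors of those singular values. Since $T$ is real, $\operatorname{Im}(e^{i\theta}PT)=T\operatorname{Im}(e^{i\theta}P)$. By (3.5),
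$$
\max_{\mathbb T}\frac{|PT|}W\le N^{O(1)}e^{N^{3/4}}\max_j\frac{|\operatorname{Im}(e^{i\theta_j}P(t_j))|}{W(t_j)} .
$$
By (3.5) and $|(\log W)'|\le N^2$, the function $|P|/W$ is at least half its maximum on an arc of length $N^{-O(1)}$. Interpolating $T$ at $2m+1$ equally spaced points of that arc shows that $|T|\ge N^{-O(m)}$ somewhere on it. The total loss is $e^{O(N^{3/4}\log N)}\le e^{N^{4/5}}$. ∎

### 3.2 Selecting neurons

We next select points for which $W$ is not too large at a prescribed place. Call a function $g$ on $\mathbb T$ *admissible* if $g(t)=\operatorname{Re}\Psi(e^{it})$, where $\Psi$ is analytic near the closed unit disc and $|\operatorname{Im}\Psi|<\pi/2$ on that disc. The following inequality is the source of (1.2). It is proved in Appendix A.

**Lemma 3.3.** *Suppose that $\rho,\beta>0$ satisfy*

$$
\rho\int_0^\infty e^{-\beta t}\operatorname{sech}t\,dt>\pi/2, \tag{3.6}
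$$

*and put $\Phi(x)=\rho(1-e^{-\beta x_+})-\beta x$. There are $c_0,x_0>0$ such that $\langle\Phi(g)\rangle\ge c_0\langle g\rangle$ for every admissible $g$ with $0\le\langle g\rangle\le x_0$.*

Divide $(-\pi,\pi)$ into an even number $M$ of equal cells. In the *independent model*, the cells are filled independently. Each contains one point with a fixed probability $p$ and is empty otherwise. In the *mirrored model*, the cells of $(0,\pi)$ are filled in this way and then reflected. Assume that the resulting set $\Lambda$ is always $c/N$-separated on $\mathbb T$, and that $Mp/(2N)\to\rho$.

**Lemma 3.4.** *Assume (3.6), and fix $0<\tau\le\tau_0:=2c_0x_0/\beta$. For any $t_0\in\mathbb T$, outside an event of probability at most $e^{-\beta\tau N+o(N)}$, one can select $2N$ points of $\Lambda$ whose weight satisfies*
$$
W(t_0)^2\le e^{\tau N}\min_{\mathbb T}W^2 .
$$
*In the mirrored model the bound on the probability is $e^{-\beta\tau N/2+o(N)}$, and the selection is symmetric. Both bounds are uniform in $t_0$.*

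*Proof.* **Step 1: smoothing and rounding.** Fix $0<\eta<\tau/4$. The function $q_r$ is nonnegative and decreases in $r$ and in $d(t)$. By (3.3) and separation, replacing $k_{1-1/N}$ by $k_r$ changes $\log W(t)^2$ by at most
$$
N\log(1/r)+\frac Nc\int_{\mathbb T}q_r+O(\log N).
$$
The last term accounts for the nearest point on each side of $t$. Fix $r<1$ so that this bound is at most $\eta N$ for large $N$.

Suppose $|\Lambda|\ge2N$. Consider fractional selections $\sigma\in[0,1]^\Lambda$ of total mass $2N$, with potentials $U_\sigma(t)=\sum_y\sigma_yk_r(t-y)$. To round $\sigma$, run through $\Lambda$ in order and select a point whenever the integer part of the running sum increases. This selects $2N$ points. By summation by parts, it changes $U_\sigma$ by at most the total variation of $k_r$, which is $O(1)$. In the mirrored model we use even $\sigma$ and round on $(0,\pi)$.

**Step 2: duality.** Define
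$$
J(g)=2N\langle g\rangle-\sum_{y\in\Lambda}g_+(y).
$$
Let $\mathcal G$ consist of the functions $k_r*(\omega-\omega')-a$, where $\omega,\omega'$ are probability measures and $|a|\le2\|k_r\|_\infty$. With $h_\omega=k_r*(\omega-\delta_{t_0})$, the minimax theorem gives
$$
\min_\sigma\big(U_\sigma(t_0)-\min U_\sigma\big)=\max_\omega\min_\sigma\Big(-\sum_y\sigma_yh_\omega(y)\Big)\le\sup_{g\in\mathcal G}J(g).
$$
Indeed, for fixed $\omega$ the best $\sigma$ selects the $2N$ largest values of $h_\omega$. If $a$ is the smallest of these, the inner minimum equals $J(h_\omega-a)$. In the mirrored model, $h_\omega$ may be replaced by its even part, so only even members of $\mathcal G$ occur.

The family $\mathcal G$ is uniformly bounded and uniformly Lipschitz, and $|J(g)-J(g')|\le CN\|g-g'\|_\infty$. Hence, if no suitable selection exists, then either $|\Lambda|<2N$, or $J(g)\ge(\tau-4\eta)N$ for some $g$ in a fixed finite subset of $\mathcal G$.

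Every $g\in\mathcal G$ is admissible. It is the real part, on the circle, of
$$
-a+\iint\log\frac{1-rze^{-iy}}{1-rze^{-iy'}}\,d\omega(y)\,d\omega'(y').
$$
Each quotient maps the closed disc into an open half-plane bounded by a line through $0$. So the imaginary part oscillates by less than $\pi$, and we may center it by adding an imaginary constant.

**Step 3: probability.** In the independent model, a Riemann sum gives, for each fixed continuous $g$,
$$
\mathbb Ee^{\beta J(g)}\le\exp\big(2N\beta\langle g\rangle-2\rho N\langle1-e^{-\beta g_+}\rangle+o(N)\big)=e^{-2N\langle\Phi(g)\rangle+o(N)} .
$$
Let $g$ be admissible. There are three cases.

- If $\langle g\rangle\le0$, then $J(g)\le0$.
- If $0<\langle g\rangle\le x_0$, Lemma 3.3 gives $\mathbb P\{J(g)\ge(\tau-4\eta)N\}\le e^{-\beta(\tau-4\eta)N+o(N)}$.
- If $\langle g\rangle\ge x_0$, apply Lemma 3.3 to the admissible function $x_0g/\langle g\rangle$. Since $J$ is positively homogeneous, $\mathbb P\{J(g)\ge0\}\le e^{-2c_0x_0N+o(N)}\le e^{-\beta\tau N+o(N)}$.

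The last case with $g\equiv x_0$ also covers the event $|\Lambda|<2N$. Take a union bound and let $\eta\to0$.

In the mirrored model, for even $g$, the same computation on $(0,\pi)$ gives $\mathbb Ee^{\beta J(g)/2}\le e^{-N\langle\Phi(g)\rangle+o(N)}$. All exponents are therefore halved. ∎

### 3.3 Proof of Proposition 3.1

Choose $\beta'<\gamma$ and $\lambda'<\lambda$ with $\beta'\lambda'>\beta\lambda$. For $\delta>0$ put
$$
p=1-e^{-\delta(1-2\delta)/\alpha},\qquad\rho=\frac{\pi p}{2\delta(1+2\delta)} .
$$
As $\delta\to0$ we have $\rho\to\pi/(2\alpha)$. By (1.2), we can fix $\delta$ so that $(\rho,\beta')$ satisfies (3.6).

**The window.** Take $H_0\in\delta\mathbb N$ with $H_0/\ell$ tending to a large constant. If $\nu\ge H_0$, put $H=H_0$ and use the window $[\nu-H,\nu+H]$. Otherwise put $H=2H_0$ and use $[-H,H]$. In the second case, add the point $-w_j$ with phase $-\theta_j$ for each weight $w_j$. This adds no new information, because $\operatorname{Im}(e^{-i\theta_j}\hat u(-w_j))=-\langle u,\varphi_j\rangle$.

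Identify the window with $\mathbb T$ by an affine map. Let $N$ be the least odd integer above $2(1+2\delta)H/\pi$. For $H_0/\ell$ large, $\tau:=\lim\lambda'\ell/N$ is at most $\tau_0$.

By (3.1), at the cost of a constant factor in probability, we may treat the weights in the window as a Poisson process. For large $n$ we may thin it to intensity $(1-2\delta)/(\alpha(1-\delta))$. Divide the window into cells of length $\delta$. In each cell keep one point of the concentric interval of length $\delta(1-\delta)$, if there is one, and do so symmetrically in the second case. We obtain the independent or the mirrored model.

The kept weights are at least $\delta^2/2$. Conditionally on the weights, their phases $w_jb_j$ are therefore independent with uniformly bounded densities. We apply Lemma 3.4 to the weights and then Lemma 3.2 to the phases. Every $P$ of degree at most $(1+\delta)H/\pi$ then satisfies

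$$
|P(\nu)|^2\le\varepsilon^{-\lambda'+o(1)}\max_{(w,\theta)}\big|\operatorname{Im}(e^{i\theta}P(w))\big|^2, \tag{3.7}
$$

where $(w,\theta)$ ranges over the kept points and their phases. The exceptional probability is at most $\varepsilon^{\beta'\lambda'+o(1)}$ in the first case and $\varepsilon^{\beta'\lambda'/2+o(1)}$ in the second.

**Localization.** Put $K=\lceil2\ell\rceil$ and
$$
m(t)=\Big(\frac{\sin(\delta t/K)}{\delta t/K}\Big)^K,\qquad G(t)=\hat u(t)m(t-\nu),\qquad P(t)=\sum_{i\in\mathbb Z}G(t+2iH).
$$
The spectrum of $G$ lies in $[-1-\delta,1+\delta]$. By Poisson summation, (3.7) applies to $P$.

We may assume $H_0\ge e^2K/\delta$. Then $|m(t)|\le\varepsilon^4(H_0/|t|)^3$ for $|t|\ge H_0$. Together with (3.2), this gives $|P-G|\le\varepsilon^3Z_\nu(u)$ on the window. Since $m$ is real, $|m|\le1$ and $m(0)=1$, we conclude that
$$
|\hat u(\nu)|^2\le\varepsilon^{-\lambda'+o(1)}\Big(\sum_{|w_j-\nu|\le2H_0}\langle u,\varphi_j\rangle^2+\varepsilon^6Z_\nu(u)^2\Big).
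$$
As $\lambda'<\lambda\le2$, the proposition follows. ∎

### 3.4 Proof of the upper bounds

Fix $\beta<\gamma$ and an integer $m$. Take $C$ valid in Proposition 3.1 for $\lambda=1/m,2/m,\dots,1$, and define
$$
D(\nu)=\sup_{u\ne0}\frac{|\hat u(\nu)|^2}{Z_\nu(u)^2+\varepsilon^{-1}\sum_{|w_j-\nu|\le C\ell}\langle u,\varphi_j\rangle^2}.
$$
By (3.2), $D$ is bounded by an absolute constant. By (2.2), $\mathcal R\le4\pi D$.

For these $\lambda$ and for $\nu\in[C\ell,s-C\ell]$, the proposition gives $\mathbb P\{D(\nu)>\varepsilon^{1-\lambda}\}\le\varepsilon^{\beta\lambda}$. Since $1-\lambda+\beta\lambda\ge\min(\beta,1)$, summing over the levels gives

$$
\mathbb E\,D(\nu)\le C'\varepsilon^{\min(\beta,1)-1/m}. \tag{3.8}
$$

On $[0,C\ell]$ the same bounds hold with $\beta/2$ in place of $\beta$. Letting $\beta\uparrow\gamma$ and $m\to\infty$ proves the upper bounds in Theorem 2.1 and Theorem 2.3(1).

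For Theorem 2.2, integrate the definition of $D$ over $\nu$. This gives $\int_0^\infty|\hat u|^2/D\le(4\pi+2C\ell)Q(u)$. By Plancherel and Cauchy–Schwarz,
$$
\langle f,u\rangle^2\le\frac1{\pi^2}\int_0^\infty|\hat f|^2D\cdot\int_0^\infty\frac{|\hat u|^2}D .
$$
Hence $\mathcal E(f)\le C'\ell\int_0^\infty|\hat f|^2D$, by (2.1). Take expectations and apply (3.8), with $\beta$ close to $\gamma$ and $m$ large. ∎

## 4 Nearly invisible functions and lower bounds

We now construct a function that is large at $\nu$ and almost orthogonal to every neuron. The construction works for all phases.

### 4.1 Two constructions

**Lemma 4.1.** *Let $\xi_0,\dots,\xi_k\in(-1,1)$, with repetitions allowed, and let $e_1,\dots,e_k\in\mathbb R^2$. There is a rational function $v$ with values in $\mathbb C^2$ and real coefficients such that $|v|\le1$ on the closed unit disc,*
$$
e_j^{\mathsf T}v(\xi_j)=0\quad(1\le j\le k),\qquad\text{and}\qquad|v(\xi_0)|^2\ge\prod_{j=1}^k\Big|\frac{\xi_0-\xi_j}{1-\xi_j\xi_0}\Big| .
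$$

*Proof.* Put $M_0=I$ and
$$
M_j(\xi)=M_{j-1}(\xi)\Big(I-\Pi_j+\frac{\xi-\xi_j}{1-\xi_j\xi}\,\Pi_j\Big).
$$
Here $\Pi_j$ is the orthogonal projection onto a real line containing $M_{j-1}(\xi_j)^{\mathsf T}e_j$. Then $M_k$ is a contraction on the disc, and $e_j^{\mathsf T}M_k(\xi_j)=0$ for every $j$. Its determinant is the product of the scalar factors. Take $v=M_ke$, where $e$ is a real top right singular vector of $M_k(\xi_0)$. Then $|v(\xi_0)|^2\ge|\det M_k(\xi_0)|$. ∎

Let $E=\mathbb R\setminus(-1,1)$. On $\mathbb C\setminus E$ define
$$
\zeta(z)=\sqrt{1-z^2},\quad\operatorname{Re}\zeta>0,\qquad\xi(z)=\frac z{1+\zeta(z)} .
$$
Since $\xi^2=(1-\zeta)/(1+\zeta)$, we have $|\xi|<1$. The next lemma is proved in Appendix B.

**Lemma 4.2.** *Let $L\ge1$. Let $b$ be a rational function with $|b|\le2$ on the closed unit disc, and put*
$$
B(z)=b(\xi(z))\,e^{L\zeta(z)}\frac{\zeta(z)^2}{(1+\zeta(z))^4}.
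$$
*There is a continuous $F\in L^2(\mathbb R)$ with spectrum in $[-L,L]$ such that*
$$
|F(x)-B(x)\mathbf 1_{(-1,1)}(x)|\le\frac{CL}{1+|x|}\qquad(x\in\mathbb R),
$$
*where $C$ is absolute.*

### 4.2 The cost of an underpopulated interval

For $0<|y|<1$ put $g(y)=-\log|\xi(y)|=\operatorname{arccosh}(1/|y|)$. The set $\{y\in(0,1):g(y)>t\}$ has length $\operatorname{sech}t$. Equation (1.2) therefore gives

$$
\int_0^1(1-e^{-\gamma g})\,dy=\gamma\alpha,\qquad\mu:=1-\frac1\alpha\int_0^1ge^{-\gamma g}\,dy>0. \tag{4.1}
$$

The positivity of $\mu$ follows from $xe^{-x}<1-e^{-x}$ for $x>0$.

**Proposition 4.3.** *Fix $\kappa\in(0,2)$ and put $L=\kappa\ell/(2\mu)$. Let $\Omega=(\nu-L,\nu+L)$ if $\nu$ is high, and $\Omega=[0,L)$ if $\nu$ is low. There is an event $\mathcal A$, determined by the weights, with $\mathbb P(\mathcal A)\ge\varepsilon^{\Gamma\kappa+o(1)}$ and the following property. On $\mathcal A$, for every choice of phases, some $u$ satisfies*

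$$
|\hat u(\nu)|^2\ge\varepsilon^{-\kappa+o(1)},\qquad\sum_j\langle u,\varphi_j\rangle^2+\sup_{[0,\infty)\setminus\Omega}|\hat u|^2+\int_{[0,\infty)\setminus\Omega}|\hat u|^2\le C\ell^3. \tag{4.2}
$$

*For the paired model the same holds with $\mathbb P(\mathcal A)\ge\varepsilon^{\Gamma\kappa/2+o(1)}$.*

*Proof.* **The function.** Put $c=\nu$ in the high case and $c=0$ in the low case. For $w_j\in\Omega$ write $y_j=(w_j-c)/L$ and $\xi_j=\xi(y_j)$. Put $x=(\nu-c)/L$, so that $x\to0$.

In the high case, apply Lemma 4.1 at the points $\xi_j$, with $e_j=(\sin\theta_j,\cos\theta_j)$ and base point $0$. Take $b=v_1+iv_2$. Then

$$
\log|B(x)|^2\ge2L-\sum_jg(y_j)-O(1). \tag{4.3}
$$

In the low case, apply it at the points $\xi_j^2$, with $e_j=(\sin\theta_j,\xi_j\cos\theta_j)$ and base point $\xi(x)^2$. Take $b(\xi)=v_1(\xi^2)+i\xi v_2(\xi^2)$. Then $B(-y)=\overline{B(y)}$ on $(-1,1)$. Since $\xi(x)\ge\nu/(2L)$ and $\inf\nu>0$,

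$$
\log|B(x)|^2\ge2L-\sum_jg_x(y_j)-o(L),\qquad g_x(y)=-\log\Big|\frac{\xi(x)^2-\xi(y)^2}{1-\xi(x)^2\xi(y)^2}\Big|. \tag{4.4}
$$

As $x\to0$, $g_x\to2g$ pointwise on $(0,1)$. The convergence also holds in $L^2(0,1)$, because $0\le g_x(y)\le C+2\log(1/|x-y|)$.

In both cases $\operatorname{Im}(e^{i\theta_j}B(y_j))=0$. Let $F$ be given by Lemma 4.2. Then $F((t-c)/L)=\hat u_0(t)$ for some complex $u_0\in L^2(-1,1)$. Take $u=\operatorname{Re}u_0$, so that $\hat u(t)=\frac12\big(\hat u_0(t)+\overline{\hat u_0(-t)}\big)$. For $t\ge0$ we obtain

$$
\hat u(t)=a\,B\Big(\frac{t-c}L\Big)\mathbf 1_\Omega(t)+O\Big(\frac L{1+|t-c|/L}\Big), \tag{4.5}
$$

with $a=1/2$ in the high case and $a=1$ in the low case. In particular,
$$
\sum_j\langle u,\varphi_j\rangle^2\le CL^2\Sigma,\qquad\text{where}\quad \Sigma=\sum_{j=1}^n(1+|w_j-c|/L)^{-2}.
$$

**The event.** The points $y_j$ lie in $I=(-1,1)$ in the high case and in $I=(0,1)$ in the low case. First let them form a Poisson process of intensity $Ln/s$. Tilt this process to intensity $(Ln/s)e^{-\gamma g}$. By (4.1), the density of the original law with respect to the tilted law is
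$$
\exp\Big(\gamma\sum_jg(y_j)-\gamma|I|L+o(L)\Big).
$$
Under the tilted law, Chebyshev's inequality shows that with probability tending to one there are $O(L)$ points and
$$
\sum_jg(y_j)=|I|(1-\mu)L+o(L).
$$
In the low case it also gives $\sum_jg_x(y_j)=2(1-\mu)L+o(L)$.

Under the original law this event has probability at least $e^{-\gamma\mu|I|L-o(L)}=\varepsilon^{\Gamma\kappa+o(1)}$. By (3.1), the same is true for the actual weights. On this event, (4.3) and (4.4) give $|B(x)|^2\ge e^{2\mu L-o(L)}=\varepsilon^{-\kappa+o(1)}$.

Given the weights in $\Omega$, the others are uniform on $(0,s)\setminus\Omega$, and the conditional mean of $\Sigma$ is $O(L)$. So $\Sigma\le CL$ with conditional probability at least $1/2$. Adding this requirement defines $\mathcal A$, and (4.2) follows from (4.5).

In the paired model the intensity is halved, and every point enters Lemma 4.1 twice. The same tilt gives the same lower bound for $|B(x)|$ at half the logarithmic cost. ∎

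### 4.3 Proof of the lower bounds

*Proof of Theorem 2.3.* Take $1<\kappa<2$. On $\mathcal A$ we have $\|u\|^2\ge\frac12|\hat u(\nu)|^2\ge\varepsilon^{-\kappa+o(1)}$. By (4.2), for large $n$,
$$
Q(u)\le2\|u\|^2\le\pi\|u\|^2-C\ell^3\le\int_\Omega|\hat u|^2 .
$$
So $\int_\Omega\mathcal R\ge1$ on $\mathcal A$, by (2.2). Take expectations, let $\kappa\downarrow1$, and combine the result with (2.3). This proves the lower bounds in all three parts, with $C=1/\mu$ in the statement of the theorem. ∎

*Proof of Theorem 2.1.* To obtain a bound at $\nu$ itself, we must show that $\hat u$ is not much larger elsewhere. Fix $0<\kappa<\kappa'<2$, and choose $\beta<\gamma$ with $\beta\kappa'>\gamma\kappa$. Apply Proposition 3.1 with $\lambda=\kappa'$ at the $O(\ell)$ integers in $\Omega$. The total exceptional probability is $o(\mathbb P(\mathcal A))$.

Bernstein's inequality $\|\hat u'\|_\infty\le\|\hat u\|_\infty$ implies $\|\hat u\|_\infty\le2\sup_{\mathbb Z}|\hat u|$. Also $Z_t(u)^2\le2\|\hat u\|_\infty^2$ for every $t$. On the remaining part of $\mathcal A$, we therefore have
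$$
\|\hat u\|_\infty^2\le C\ell^3\varepsilon^{-\kappa'}+8\varepsilon^3\|\hat u\|_\infty^2 .
$$
Combining this with (4.2), we find that with probability at least $\varepsilon^{\Gamma\kappa+o(1)}$ there is $u$ such that

$$
|\hat u(\nu)|^2\ge\varepsilon^{-\kappa+o(1)},\qquad\|u\|^2\le\varepsilon^{-\kappa'+o(1)},\qquad\langle Su,u\rangle\le C\ell^3. \tag{4.6}
$$

Given $\lambda\in(0,1)$, take $\lambda<\kappa<\kappa'<1$. Then $Q(u)\le\varepsilon^{-1+o(1)}$, so $\mathcal R(\nu)\ge\varepsilon^{1-\kappa+o(1)}>\varepsilon^{1-\lambda}$. Letting $\kappa\downarrow\lambda$ gives the lower bound for the tail. Letting $\lambda\uparrow1$ then gives $\mathbb E\,\mathcal R(\nu)\ge\varepsilon^{\Gamma+o(1)}$, and (2.3) completes the proof. ∎

## 5 Learning dynamics and the Gram matrix

Let $\mathbf G=(\langle\varphi_i,\varphi_j\rangle)$ be the Gram matrix. It has the same nonzero eigenvalues as $S$. Let $\Pi$ be the spectral projection of $S$ onto $[0,\varepsilon]$.

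Two ways of computing the outer weights are discussed in [15]. The pseudo-inverse that discards the eigenvalues of $\mathbf G$ up to $\varepsilon$ leaves the residual $\Pi f$. Gradient flow on $\frac12\|h-f\|^2$, started from $a=0$, leaves the residual $e^{-tS}f$ at time $t$.

**Corollary 5.1.** *Let $\nu$ be high or low, and suppose $\Gamma\le1$. For the truncated pseudo-inverse, and for gradient flow at time $t=1/\varepsilon$, the expected squared residuals of $\cos\nu x$ and $\sin\nu x$ sum to $\varepsilon^{\Gamma+o(1)}$.*

For $\log 2\le\alpha<\pi/2$, the mean training loss therefore decays like $t^{-\gamma}$ at high frequencies and only like $t^{-\gamma/2}$ at low frequencies.

*Proof.* By the spectral theorem, $e^{-2}\|\Pi f\|^2\le\|e^{-S/\varepsilon}f\|^2\le\mathcal E(f)$. So Theorem 2.1 gives the upper bounds.

For the lower bounds, use (4.6) with $1<\kappa<\kappa'<2$. We have $\|(I-\Pi)u\|^2\le C\ell^3/\varepsilon$, which is negligible compared with $|\hat u(\nu)|^2$. For one of the two targets $f$, it follows that $\langle\Pi f,u\rangle^2\ge\varepsilon^{-\kappa+o(1)}$. Hence $\|\Pi f\|^2\ge\varepsilon^{\kappa'-\kappa+o(1)}$. Take expectations and let $\kappa,\kappa'\downarrow1$. ∎

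The next corollary counts the usable modes of the network.

**Corollary 5.2.** *If $\varepsilon=n^{-o(1)}$, then*
$$
\mathbb E\operatorname{tr}\big(\mathbf G(\mathbf G+\varepsilon)^{-1}\big)=\frac{2s}\pi\Big(1-\varepsilon^{\min(\gamma,1)+o(1)}\Big).
$$

*Proof.* By Plancherel and (2.1), the trace equals $\pi^{-1}\int_0^\infty(2-\mathcal R(\nu))\,d\nu$, and the integrand lies in $[0,2]$. Theorem 2.1 holds along every high sequence, so it holds uniformly on $[\sqrt n,s-\sqrt n]$. The rest of $[0,s]$ contributes $O(\sqrt n)$.

Finally,
$$
2-\mathcal R(\nu)\le\varepsilon^{-1}\sum_j|\hat\varphi_j(\nu)|^2\le C\varepsilon^{-1}\sum_j(1+|\nu-w_j|)^{-2}.
$$
So the range $\nu>s$ contributes $O(\varepsilon^{-1}\log n)$ in expectation. Both errors are negligible compared with $n^{1-o(1)}$. ∎

## 6 Further discussions

Scaling the weights with the width removes the low-pass behavior of a sine network on the whole band below $s$. The remaining loss of accuracy comes from fluctuations in the density of the weights, and it is largest near frequency zero.

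The results are for one input variable and a fixed hidden layer, and the terms $o(1)$ are not quantified. At frequencies comparable to $\log(1/\varepsilon)$, we have only the upper bound with exponent $\min(\gamma/2,1)$, and the shape of the transition from $\gamma/2$ to $\gamma$ is open. The scaled tanh networks of [15] are not covered, because their neurons do not sample the Fourier transform at single points.

## A A subharmonic minorant

*Proof of Lemma 3.3.* The map $x+iy\mapsto p+iq=\sinh(x+iy)$ takes the half-strip $\{x>0,\ |y|<\pi/2\}$ conformally onto the right half-plane. There $x$ is a positive harmonic function of logarithmic growth. It is thus the Poisson integral of its boundary values $X(v)=\operatorname{arccosh}\max(|v|,1)$ at the points $iv$.

Let $V(x+iy)$ be the Poisson integral of $\Phi(X)$. Since $\Phi$ is concave on $[0,\infty)$, Jensen's inequality gives $V\le\Phi(x)$.

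We claim that $V\ge c_0x$ for small $x$. By (3.6),
$$
\int_0^\infty\Phi'(t)\operatorname{sech}t\,dt=\beta\Big(\rho\int_0^\infty e^{-\beta t}\operatorname{sech}t\,dt-\frac\pi2\Big)>0 .
$$
For small $c_0>0$, the function $\psi=\Phi'-c_0$ is bounded and decreasing on $(0,\infty)$, and it has a single zero $t_*>0$. Choose $c_0$ and $t_1\in(0,t_*)$ so small that
$$
A:=\int_{t_1}^\infty\psi(t)\operatorname{sech}t\,dt>0.
$$
Let $\pi(t)$ be the harmonic measure of $\{iv:|v|>\cosh t\}$ seen from $p+iq$. Since $\psi>0$ on $(0,t_1)$,
$$
V-c_0x=\int_0^\infty\psi(t)\,\pi(t)\,dt\ge\int_{t_1}^\infty\psi(t)\,\pi(t)\,dt .
$$
As $x\downarrow0$ we have $p\to0$ and $q=\sin y+o(1)$. Uniformly in $y$ and in $t\ge t_1$,
$$
\pi(t)=\frac1\pi\Big(\arctan\frac p{\cosh t-q}+\arctan\frac p{\cosh t+q}\Big)=\frac{2p}\pi\cdot\frac{(1+o(1))\operatorname{sech}t}{1-\sin^2y\,\operatorname{sech}^2t}.
$$
The factor $(1-\sin^2y\operatorname{sech}^2t)^{-1}$ is at least one and is nonincreasing in $t$. Replacing it by its value at $t_*$ can only decrease its integral against $\psi\operatorname{sech}t$. Hence $V-c_0x\ge(2p/\pi)(A+o(1))$. This proves the claim on some interval $0<x\le x_0$, uniformly in $y$.

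Extend $V$ by zero to $x\le0$. The extension is continuous on the strip $|y|<\pi/2$, harmonic off the line $x=0$, and nonnegative near that line. It is therefore subharmonic. It still satisfies $V\le\Phi(x)$, because $\Phi\ge0$ on $(-\infty,0]$. For admissible $g=\operatorname{Re}\Psi$ we have $\operatorname{Re}\Psi(0)=\langle g\rangle$, so
$$
\langle\Phi(g)\rangle\ge\langle V\circ\Psi\rangle\ge V(\Psi(0))\ge c_0\langle g\rangle .\qquad∎
$$

## B A band-limited correction

*Proof of Lemma 4.2.* We have $\operatorname{Re}\zeta(z)\le1+|\operatorname{Im}z|$ and $|B(z)|\le C(1+|z|)^{-2}e^{L\operatorname{Re}\zeta(z)}$. Hence $e^{\pm iLz}B$ belongs to the Hardy space $H^2$ of the upper and lower half-plane, respectively.

On both sides of $E$ the function $\zeta$ is imaginary, and $|1+\zeta(x)|=|x|$. The jump $J=B_+-B_-$ is supported on $E$ and therefore satisfies $|J(x)|\le4(x^2-1)/x^4$. Its Cauchy transform
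$$
K(z)=\frac1{2\pi i}\int_E\frac{J(x)}{x-z}\,dx
$$
belongs to $H^2$ of both half-planes, and $K_+-K_-=J$. Define $F=B_+-K_+=B_--K_-$. By the Paley–Wiener theorem, $F$ has spectrum in $[-L,L]$. Its entire extension equals $B-K$ off $E$.

For $x\in(-1,1)$ we have
$$
|F(x)-B(x)|=|K(x)|\le\frac1{2\pi}\int_E\frac{|J(y)|}{|y|-1}\,dy\le C .
$$

Now let $x\in E$. The norms $\|J\|_1$, $\|J\|_2$ and $\|yJ(y)\|_2$ are bounded by absolute constants. Applying Cauchy–Schwarz to $K(z)$ and to $zK(z)$ gives
$$
|K(z)|\le C(1+|z|)^{-1}|\operatorname{Im}z|^{-1/2}\qquad(0<|\operatorname{Im}z|\le1).
$$
On the circle $|z-x|=L^{-2}$ we have $\operatorname{Re}\zeta(z)\le C|z-x|^{1/2}=C/L$. Hence $|B(z)|\le C(1+|x|)^{-2}$ there. Averaging $F=B-K$ over this circle gives $|F(x)|\le CL/(1+|x|)$. ∎
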